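\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Real}{Re}

\begin{document}
\title{Dimension-free quantum principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum principal component analysis, one is given copies of an unknown $d$-dimensional state $\rho$ and asked for a nearly optimal rank-$k$ approximation. Writing such an approximation down takes $\Theta(kd/\eps^2)$ copies. We show that producing it as a quantum state is almost free. A single channel sorts $n$ copies of an arbitrary $\rho$ into piles of identical pure states. For every $k$, the first $k$ piles form a rank-$k$ approximation whose expected trace-norm error exceeds the optimum by $O(k\sqrt{(\log n)/n})$. Up to this error, the piles retain $99\%$ of the copies that a measurement in the true eigenbasis would have put in them. The bound does not depend on $d$, and nothing is assumed about the rank or the eigenvalue gaps. It is optimal up to the factor $\sqrt{\log n}$. Consequently, any algorithm for pure or low-rank states can be run on the principal components of an arbitrary state, with an additive overhead of $\widetilde O(k^2/\eps^2)$ copies.

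The main step is a rank reduction theorem: $n$ copies of any state can be converted, at any rate below one, into purified copies of a state of rank $O(\sqrt n)$ that is $O(\sqrt{(\log n)/n})$-close in operator norm. The proof uses a hidden eigenbasis left behind by weak Schur sampling, together with a method for adding thermal noise inside a subspace that is never learned.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) of a quantum state is the problem of isolating the $k$ largest eigenvalues of an unknown density matrix $\rho\in\C^{d\times d}$, along with their eigenvectors, given $\rho^{\otimes n}$. It is the natural task when $\rho$ is a low-rank state corrupted by noise. It is also what one would like to do before running any algorithm that needs its input to be pure or of low rank.

Write $\alpha_1\ge\cdots\ge\alpha_d$ for the spectrum of $\rho$, and put $\alpha_{\le k}=\alpha_1+\cdots+\alpha_k$ and $\alpha_{>k}=1-\alpha_{\le k}$. The best rank-$k$ approximation has trace-norm error $\alpha_{>k}$. O'Donnell and Wright~\cite{OW16} showed that the top $k$ eigenvalues can be estimated from $O(k^2/\eps^2)$ copies, whatever the dimension. To find a rank-$k$ matrix with error $\alpha_{>k}+\eps$ they used $O(kd/\eps^2)$ copies, and this is optimal~\cite{SSW25}. The second bound is exponential in the number of qubits.

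That lower bound applies because the answer is classical. Someone who knew the eigenbasis could instead measure each copy and sort the copies into piles, the $i$th pile holding about $\alpha_i n$ identical copies of the $i$th eigenvector. In this work we show that nearly the same can be done without knowing the eigenbasis, and at the dimension-free cost of estimating the eigenvalues.

When eigenvalues are close together, no algorithm can favor one particular eigenbasis. We therefore let the output vectors be random, but we require the same choice to be made for all copies.

\begin{definition}\label{def:outputs}
Let $(N,\psi)$ be a random pair consisting of an integer $N\ge0$ and a unit vector $\psi\in\C^d\otimes\C^r$. A channel applied to $\rho^{\otimes n}$ \emph{outputs $N$ copies of $\psi$} if its output is within trace distance $n^{-10}$ of $\E\proj{\psi}^{\otimes N}$, regarded as a state on $\bigoplus_N(\C^d\otimes\C^r)^{\otimes N}$. We call $\C^r$ the \emph{label register}.
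\end{definition}

The law of $(N,\psi)$ depends on $\rho$. Any algorithm that receives the output behaves as though it had been handed identical copies of one pure state.

\begin{notation}
Fix a \emph{rate} $\eta\in[\frac12,1)$, for example $\eta=.99$. Implicit constants depend on $\eta$ only. For $n\ge2$ let $\eps_n=\sqrt{(\log n)/n}$. Given $(N,\psi)$, write
\[
\sqrt{\tfrac{N}{\eta n}}\,\ket{\psi}=\sum_{i=1}^r\ket{x_i}\ket{i},\qquad
\sigma_k=\sum_{i\le\min(k,r)}\proj{x_i},\qquad \sigma=\sigma_r .
\]
The vectors $x_i$ need not be orthogonal. Measuring all the labels produces piles of identical pure states, and the $i$th pile has expected size $\eta n\|x_i\|^2$. We use $\|\cdot\|$ for the operator norm.
\end{notation}

\begin{theorem}\label{thm:rank}
For all $n$ and $d$ there is a channel, with $r=O(1/\eps_n)$, that for every $\rho$ outputs $N$ copies of some $\psi$ satisfying $\E N=O(n)$ and
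\[
\E\|\sigma-\rho\|\le O(\eps_n).
\]
\end{theorem}

\begin{theorem}\label{thm:pca}
The channel in Theorem~\ref{thm:rank} can be chosen so that in addition, for every $\rho$ and every $k$,
\[
\E\|\sigma_k-\rho\|_1\le\alpha_{>k}+O(k\,\eps_n).
\]
\end{theorem}

Discarding the copies whose label exceeds $k$ gives the following consequences.

\begin{corollary}\label{cor:copies}
Suppose $\alpha_{\le k}\ge2\eps$. From
\[
n=O\!\left(\frac{m}{\alpha_{\le k}}+\frac{k^2}{\eps^2}\log\frac{k}{\eps}\right)
\]
copies of $\rho$ one can obtain, with probability $.99$, $m$ copies of a purification of $\sigma_k/\tr\sigma_k$, where $\sigma_k$ has rank at most $k$ and $\|\sigma_k-\rho\|_1\le\alpha_{>k}+\eps$.
\end{corollary}

\begin{corollary}\label{cor:top}
From $n$ copies of any $\rho$ one can obtain $N_1$ copies of a unit vector $\phi\in\C^d$, where $\E\braket{\phi|\rho|\phi}\ge\alpha_1-O(\eps_n)$ and $\E|N_1/n-\eta\alpha_1|\le O(\eps_n)$.
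\end{corollary}

Thus PCA reduces to problems about pure states. For example, pure-state tomography~\cite{Hay98} in dimension $kd$ adds $O(\sqrt{kd/n})$ to the error in Theorem~\ref{thm:pca}. This gives back the PCA bound of~\cite{OW16}, up to a constant, whenever $d\ge k\log n$. With classical shadows~\cite{HKP20} in place of tomography, $O((k^2\log(k/\eps)+\log J)/\eps^2)$ copies suffice to predict $\braket{w|\sigma_k|w}$ to within $\eps$ for any $J$ fixed unit vectors $w$, in any dimension.

There is little room to improve these theorems. A matrix of rank $r$ is at operator-norm distance at least $1/(2r)$ from the maximally mixed state on $\C^{2r}$, so the error in Theorem~\ref{thm:rank} is optimal for its rank. A rate $\eta>1$ would violate the known limits on cloning (see Section~\ref{sec:lower}). Finally, the error in Theorem~\ref{thm:pca} is tight up to the logarithm.

\begin{theorem}\label{thm:lower}
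There are constants $c,C>0$ such that the following holds for $d=2k$ and $n\ge Ck^2$. For any channel that outputs copies in the sense of Definition~\ref{def:outputs} on every input, some $\rho$ has $\E\|\sigma_k-\rho\|_1\ge\alpha_{>k}+ck/\sqrt n$.
\end{theorem}

We do not know whether the factor $\sqrt{\log n}$ can be removed, and we do not study gate complexity.

\subsection{Earlier work}

PCA with classical output was extended to other distances in~\cite{OW17,PSTW26}. The recent spectrum estimation algorithms~\cite{PSTW26,BST26} also separate large eigenvalues from small ones by tomography. All of these procedures use a number of copies at least linear in $d$.

Quantum output goes back to Lloyd, Mohseni and Rebentrost~\cite{LMR14}, who run phase estimation on $\rho$. This is dimension-free, but it spends $\mathrm{poly}(1/\eps)$ copies for each output copy, and it makes no consistent choice of vectors inside a degenerate eigenspace. A soft version of the spectral projection is studied in~\cite{YMWL26}. Purity amplification~\cite{CEM99,Li24,LTHC26} aims at a specified eigenvector and so needs an eigenvalue gap. When there is a gap and few outputs are wanted, it achieves higher fidelity than Corollary~\ref{cor:top} guarantees. Shadows of the top eigenvector were obtained in~\cite{GPS24} under the assumption $\alpha_1>\frac12$.

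The closest relative of Theorem~\ref{thm:rank} is the random purification channel of Tang, Wright and Zhandry~\cite{TWZ25}. It turns $n$ copies of $\rho$ into exactly $n$ copies of a random purification, but it needs $r\ge\rank\rho$. The dimension reduction of Lowe and Tan~\cite{LT26} likewise starts from a bound on the rank. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW25} observed that after weak Schur sampling one may attach a purifying register whose dimension is only the height of the Young diagram. We use their embedding. Its output is a symmetric state, which in general is not a mixture of identical copies. De Finetti theorems~\cite{CKMR07} turn symmetric states into such mixtures only by discarding all but a vanishing fraction of the copies.

\subsection{A structural result concerning weak Schur sampling}

Weak Schur sampling returns a Young diagram $\lambda$ and leaves a state in the Weyl module of shape $\lambda$. For a unitary $U$, let $\ket{\lambda,U}$ denote the highest weight vector of that module with respect to the basis $U$. It is a product of Slater determinants, one for each column of $\lambda$.

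\begin{theorem}\label{thm:hidden}
There is a random unitary $U$, jointly distributed with $\lambda$, such that the state left by weak Schur sampling is exactly $\E[\,\proj{\lambda,U}\mid\lambda\,]$, and
\[
\E\|U\diag(\lambda)U^\dagger-n\rho\|^2\le O(n).
\]
\end{theorem}

For qubits the decomposition appears in~\cite{CEM99}. In general it comes from the distribution of Keyl's measurement~\cite{Key06}, which was analyzed in~\cite{OW16}. Unlike the outcome of that measurement, $U$ is never observed, and this is why its accuracy can be independent of $d$.

It remains to turn Slater determinants into identical copies. We view the output as a state of bosons, for which a mixture of coherent states is enough. It is well known that any bosonic state becomes such a mixture when one unit of Gaussian noise is added to each mode~\cite{CG69,Lee91}. Adding noise in all $d$ dimensions would be ruinous, so we make the noise out of taller Slater determinants, which confines it to an unknown subspace of small dimension. This noise has a nonclassical residue of its own, which we attenuate and then cover with weaker noise made from still taller determinants. After $O(\log n)$ rounds the residue is negligible.

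\section{Preliminaries}\label{sec:prelims}

We use standard facts from the representation theory of $\mathrm{GL}_d$; see~\cite{Ful97,GW09}. For a Hilbert space $K$, let $V_\lambda(K)$ be the Weyl module of shape $\lambda$. Its representation $\pi_\lambda$ extends to all operators on $K$, and its character is the Schur polynomial $s_\lambda$. By Schur--Weyl duality, $(\C^d)^{\otimes n}=\bigoplus_{\lambda\vdash n}\mathrm{Sp}_\lambda\otimes V_\lambda(\C^d)$, where $\mathrm{Sp}_\lambda$ is the Specht module. An operator that commutes with permutations has the form $\bigoplus_\lambda I\otimes Y_\lambda$, and $Y_\lambda=\pi_\lambda(A)$ for the operator $A^{\otimes n}$. \emph{Weak Schur sampling} measures $\lambda$ and discards $\mathrm{Sp}_\lambda$, leaving $\pi_\lambda(\rho)/s_\lambda(\alpha)$.

Let $h_1\ge h_2\ge\cdots$ be the column heights of $\lambda$. For a unitary $U$ with columns $u_1,\dots,u_d$, let $F_j$ be the span of $u_1,\dots,u_j$ and let $P_j$ be its projector. We realize $V_\lambda(\C^d)$ as the span of the unit vectors
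\[
\ket{\lambda,U}=\bigotimes_c\,(u_1\wedge\cdots\wedge u_{h_c}).
\]
If a subset of the columns forms the diagram $\kappa$, then the corresponding registers are in the state $\ket{\kappa,U}$. We can therefore process groups of columns separately without knowing $U$. Note also that
\begin{equation}\label{eq:columns}
U\diag(\lambda)U^\dagger=\sum_cP_{h_c},\qquad
\bra{\lambda,U}\pi_\lambda\bigl(I+\ket v\!\bra g\bigr)\ket{\lambda,U}=\prod_c\bigl(1+\braket{g|P_{h_c}|v}\bigr).
\end{equation}

The projectors $\proj{\lambda,U}$ span all operators on $V_\lambda(\C^d)$. Indeed, suppose that $\bra{\lambda,I}\pi_\lambda(A)^\dagger Y\pi_\lambda(A')\ket{\lambda,I}$ vanishes whenever $A=A'$ is unitary. By the QR decomposition it vanishes whenever $A=A'$. It is antiholomorphic in $A$ and holomorphic in $A'$, so it vanishes identically, and $Y=0$.

Let $R$ be the rectangle with $q$ rows and $M$ columns. For $\mu\subseteq R$, let $\bar\mu_i=M-\mu_{q+1-i}$ be the complementary diagram. By the Littlewood--Richardson rule there are equivariant isometries
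\begin{equation}\label{eq:rectangle}
V_R(K)\hookrightarrow V_\mu(K)\otimes V_{\bar\mu}(K),\qquad
V_R(K\oplus K')\cong\bigoplus_{\mu\subseteq R}V_\mu(K)\otimes V_{\bar\mu}(K').
\end{equation}

We next recall some facts about bosons. Given an integer $a\ge1$, let $\Fock(K)=\bigoplus_N\mathrm{Sym}^N(K\otimes\C^a)$. Then $\Fock(K\oplus K')=\Fock(K)\otimes\Fock(K')$. A state is \emph{supported on} a subspace $F\subseteq K$ if it is the vacuum on $\Fock(F^\perp)$. Howe duality states that
\[
\Fock(K)=\bigoplus_\mu V_\mu(K)\otimes V_\mu(\C^a).
\]
Let $\Pi_M$ project onto the summands with $\mu_1\le M$. A state in its range has \emph{width} at most $M$. The operator $\Pi_M$ is a sum of isotypic projectors for $\mathrm U(K)$, and also for $\mathrm U(a)$. If $K'\subseteq K$, then the restriction of $V_\mu(K)$ to $\mathrm U(K')$ contains only diagrams inside $\mu$. Hence
\begin{equation}\label{eq:width}
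\Pi_M\le I\otimes\Pi'_M,
\end{equation}
where $\Pi'_M$ is the corresponding projector on $\Fock(K')$. In particular, passing to the reduced state on $\Fock(K')$ does not increase the width.

We identify $K\otimes\C^a$ with the matrices having $a$ columns. The \emph{coherent state} of such a matrix $X$ is $\ket X=e^{-\|X\|_F^2/2}\sum_NX^{\otimes N}/\sqrt{N!}$. Measuring its particle number gives $N\sim\mathrm{Poisson}(\|X\|_F^2)$ and leaves $N$ copies of the unit vector $X/\|X\|_F$, whose reduced state on $K$ is $XX^\dagger/\|X\|_F^2$.

Let $b(Z)$ be the annihilation operator of $Z\in K\otimes\C^a$. A state $\omega$ is determined by its \emph{characteristic function} $\chi_\omega(Z)=e^{\|Z\|_F^2/2}\tr\bigl(\omega\,e^{b(Z)^\dagger-b(Z)}\bigr)$. We need the following standard properties (see, e.g.,~\cite{CG69}), in which $P_F$ is the projector onto $F$.
\begin{enumerate}
\item[(i)] The mixture $\E\proj X$ has characteristic function $\E e^{\langle X,Z\rangle-\langle Z,X\rangle}$.
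\item[(ii)] Let $\omega$ be supported on $F$. Its \emph{heterodyne outcome on $F$} is the random $X\in F\otimes\C^a$ with density proportional to $\braket{X|\omega|X}$. It satisfies $\E e^{\langle X,Z\rangle-\langle Z,X\rangle}=\chi_\omega(Z)e^{-\|P_FZ\|_F^2}$.
\item[(iii)] If $\eta_t\ge0$ and $\sum_t\eta_t\le1$, a beam splitter maps $\bigotimes_t\omega_t$ to the state with characteristic function $\prod_t\chi_{\omega_t}(\sqrt{\eta_t}Z)$. It does not increase the total particle number.
\item[(iv)] Let $G\in F\otimes\C^a$ be complex Gaussian with variance $v$ in each coordinate. Applying the random unitary $e^{b(G)^\dagger-b(G)}$ multiplies the characteristic function by $e^{-v\|P_FZ\|_F^2}$.
\item[(v)] Let $\gamma>0$ and $y=1/(1+\gamma)$. The \emph{thermal state}
\[
\tau(F)=(1-y)^{a\dim F}\bigoplus_\mu y^{|\mu|}\,\pi_\mu(P_F)\otimes I
\]
has characteristic function $e^{-\|P_FZ\|_F^2/\gamma}$, and $\tau(F\oplus F')=\tau(F)\otimes\tau(F')$.
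\end{enumerate}
Heterodyne outcomes appear only in the analysis. The channel never performs that measurement.

\section{The hidden eigenbasis}

In this section we prove Theorem~\ref{thm:hidden}. By Schur's lemma, the identity on $V_\lambda(\C^d)$ is a multiple of the Haar average of $\proj{\lambda,W}$. Therefore
\[
\pi_\lambda(\rho)\ \propto\ \int\pi_\lambda(\sqrt\rho)\proj{\lambda,W}\pi_\lambda(\sqrt\rho)\,dW .
\]
Write $\sqrt\rho\,W=UT$ with $U$ unitary and $T$ upper triangular. Then $\pi_\lambda(\sqrt\rho)\ket{\lambda,W}=\bigl(\prod_iT_{ii}^{\lambda_i}\bigr)\ket{\lambda,U}$. So we draw $W$ with density proportional to $\prod_i|T_{ii}|^{2\lambda_i}$, which is the Keyl distribution of~\cite{OW16}, and take the resulting $U$. This proves the first assertion of the theorem. It follows that for every operator $Y=\bigoplus I\otimes Y_\lambda$,
\begin{equation}\label{eq:mean}
\E\braket{\lambda,U|Y_\lambda|\lambda,U}=\tr(Y\rho^{\otimes n}).
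\end{equation}

Let $\Lambda=U\diag(\lambda)U^\dagger$ and $\Delta=\Lambda-n\rho$. We bound $\Delta$ one block at a time. In the next two lemmas, $t\ge n^{-1/2}$, and $Q$ is a spectral projector of $\rho$ whose associated eigenvalues are all at most $t$. We use twice that if $S\ge0$ and $\E e^S\le e^\beta$ with $\beta\ge1$, then $\E S^2=O(\beta^2)$.

\begin{lemma}\label{lem:diagonal}
$\E\|Q\Lambda Q\|^2\le O(n^2t^2)$.
\end{lemma}
\begin{proof}
For $J\subseteq[n]$, let $Y_J$ project the registers in $J$ onto $\mathrm{Sym}^{|J|}(\mathrm{range}\,Q)$, and put $Y=\sum_JY_J$. For every unit vector $w$ in the range of $Q$, expanding the tensor power shows that $(I+\proj w)^{\otimes n}\le Y$. By~\eqref{eq:columns} and the inequality $1+x\ge2^x$ on $[0,1]$,
\[
2^{\braket{w|\Lambda|w}}\le\prod_c\bigl(1+\braket{w|P_{h_c}|w}\bigr)\le\braket{\lambda,U|Y_\lambda|\lambda,U}.
\]
The right side does not depend on $w$. Let $\alpha'$ be the list of eigenvalues associated with $Q$. Then~\eqref{eq:mean} gives $\E2^{\|Q\Lambda Q\|}\le\sum_p\binom np s_{(p)}(\alpha')$. Moreover
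\begin{equation}\label{eq:product}
\sum_p(2t)^{-p}s_{(p)}(\alpha')=\prod_i\Bigl(1-\frac{\alpha'_i}{2t}\Bigr)^{-1}\le e^{\tr(\rho Q)/t}.
\end{equation}
Hence $s_{(p)}(\alpha')\le(2t)^pe^{1/t}$, and so $\E2^{\|Q\Lambda Q\|}\le e^{1/t}(1+2t)^n\le e^{3nt}$.
\end{proof}

The range of $Q$ may have enormous dimension. In the next lemma we therefore replace a union bound over it by a Gaussian average, in the manner of PAC-Bayesian arguments~\cite{CG17}.

\begin{lemma}\label{lem:offdiagonal}
Let $H$ be a projector, and let $1\le D\le2nt$ satisfy $\rank H\le D$ and $\tr(\rho Q)\le tD$. Then $\E\|Q\Delta H\|^2\le O(ntD)$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. For $g$ in the range of $Q$, define the random antiholomorphic function
\[
f(g)=e^{-n\braket{g|\rho|v}}\prod_c\bigl(1+\braket{g|P_{h_c}|v}\bigr).
\]
Let $A=I+\ket v\!\bra g$. By~\eqref{eq:columns}, the product has modulus at most $\|\pi_\lambda(A)\ket{\lambda,U}\|$. By~\eqref{eq:mean},
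\[
\E\|\pi_\lambda(A)\ket{\lambda,U}\|^2=\tr(\rho A^\dagger A)^n=\bigl(1+2\Real\braket{g|\rho|v}+\braket{g|\rho|g}\bigr)^n .
\]
Thus $\E|f(g)|^2\le e^{n\braket{g|\rho|g}}$. Let $W_v$ be the average of $|f(g)|^2$ over Gaussian $g$ in the range of $Q$, with density proportional to $e^{-2nt\|g\|^2}$. The Gaussian average of $e^{n\braket{g|\rho|g}}$ is the product in~\eqref{eq:product}, so $\E W_v\le e^D$.

Applying Cauchy--Schwarz to the power series of $f$ gives $|f(g)|^2\le e^{2nt\|g\|^2}W_v$ for all $g$ simultaneously. In particular $W_v\ge1$. Now let $\|g\|=x\le\frac12$. We have $\log|1+z|\ge\Real z-|z|^2$ for $|z|\le\frac12$, and $\sum_c|\braket{g|P_{h_c}|v}|^2\le\braket{g|\Lambda|g}$. Taking logarithms therefore gives
\[
2\Real\braket{g|\Delta|v}\le2x^2\bigl(\|Q\Lambda Q\|+nt\bigr)+\log W_v .
\]
Choose $g$ parallel to $Q\Delta v$. Let $v$ run over a $\frac12$-net of the unit sphere in the range of $H$, having at most $25^D$ points, and let $W$ be the sum of the $W_v$. We obtain
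\[
\|Q\Delta H\|\le2\max_v\|Q\Delta v\|\le2x\bigl(\|Q\Lambda Q\|+nt\bigr)+\frac{\log W}{x}.
\]
Since $\E W\le(25e)^D$, we have $\E(\log W)^2=O(D^2)$. To finish, take $x=\frac14\sqrt{D/(nt)}$ and apply Lemma~\ref{lem:diagonal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $t_s=2^{-s}$, and let $S$ be the largest integer with $t_S\ge n^{-1/2}$. For $0\le s<S$, let $Q_s$ be the spectral projector of $\rho$ for $(t_{s+1},t_s]$, let $H_s=Q_0+\cdots+Q_s$, and let $D_s=\rank H_s$. Put $H_{-1}=0$, $H_S=H_{S-1}$, $Q_S=I-H_S$ and $D_S=1/t_S$.

For every $s$ we have $\rank H_s\le D_s\le2/t_s\le2nt_s$ and $\tr(\rho Q_s)\le t_sD_s$. So Lemma~\ref{lem:offdiagonal} gives $\E\|Q_s\Delta H_s\|^2\le O(nt_sD_s)$; this is trivial when $H_s=0$. For $s<S$, the eigenvalue $\alpha_i$ is counted in $D_s$ only if $t_s<2\alpha_i$. Hence $\sum_st_sD_s\le1+4\sum_i\alpha_i=5$. Finally,
\[
\Delta=\sum_{s=0}^SQ_s\Delta H_s+\Bigl(\sum_{s=0}^SQ_s\Delta H_{s-1}\Bigr)^{\!\dagger}+Q_S\Delta Q_S .
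\]
The terms of each sum have orthogonal ranges, so each sum has squared norm at most $\sum_s\|Q_s\Delta H_s\|^2$. This has expectation $O(n)$. The last term has norm at most $\|Q_S\Lambda Q_S\|+nt_S$, whose mean square is $O(n)$ by Lemma~\ref{lem:diagonal}.
\end{proof}

\section{Rank reduction}

In this section we prove Theorem~\ref{thm:rank}. Throughout, $\gamma=1-\eta\in(0,\frac12]$. The key lemma converts a group of Slater determinants into a mixture of coherent states, sacrificing the tallest few.

\begin{lemma}\label{lem:key}
Let $a\ge L\ge1$ be integers and let $M=\lceil12a/\gamma\rceil$. Let $\nu$ be a diagram of height at most $a$ with more than $LM$ columns, and let $\kappa$ be $\nu$ with its first $LM$ columns removed. There is a channel from $V_\nu(\C^d)$ to $\Fock(\C^d)$ whose output on $\ket{\nu,U}$, for every $U$, is within trace distance
\[
Le^{-L}+O\bigl(2^{-L/2}\sqrt{|\nu|+La^2}\bigr)
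\]
of $\E\proj X$. Here $X=\sqrt\eta\,B+D$ is a random $d\times a$ matrix with $BB^\dagger=U\diag(\kappa)U^\dagger$ and $\E\|D\|^2=O(a)$.
\end{lemma}

We first deduce the theorem, and then prove the lemma in the subsections that follow.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We may assume that $n$ is larger than a constant, since otherwise the output $N=0$ suffices. Set $L=\lceil30\log_2n\rceil$ and $\theta=\lceil n\eps_n\rceil$. The channel begins with weak Schur sampling. By Theorem~\ref{thm:hidden} and linearity, we may analyze the remaining steps on the input $\ket{\lambda,U}$.

Discard the first $\theta$ columns. For each of the $O(\log n)$ integers $s\ge0$ with $2^s\theta<n$, let $\nu^{(s)}$ consist of the columns $c$ with $2^s\theta<c\le2^{s+1}\theta$. Let $\ell_s$ be its height (zero if it is empty), and put $a_s=\ell_s+L$. Column $c$ has height at most $n/c$. Also, a nonempty $\nu^{(s)}$ is immediately preceded by a group of at least $2^{s-1}\theta$ columns of height at least $\ell_s$, and these groups are disjoint. Therefore
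\begin{equation}\label{eq:sizes}
\sum_sa_s\le O(n/\theta+\log^2n)=O(1/\eps_n),\qquad\sum_s2^s\theta\,\ell_s\le2n .
\end{equation}
Let $r=O(1/\eps_n)$ be an upper bound on the first sum that is valid for all $\lambda$.

Apply Lemma~\ref{lem:key} to each $\nu^{(s)}$ with $a=a_s$, and call the resulting objects $\kappa^{(s)},X_s,D_s$. If $\nu^{(s)}$ has too few columns, discard it and prepare the vacuum, so that $\kappa^{(s)}$ is empty and $X_s=D_s=0$. Each application has error $O(n^{-14})$. The joint output is thus within $n^{-10}$ of $\E\proj X$, where $X$ is the $d\times r$ matrix formed by placing the $X_s$ side by side and padding with zeros. Finally, measure the particle number. The channel then outputs $N$ copies of $\psi=X/\|X\|_F$, where $N\sim\mathrm{Poisson}(\|X\|_F^2)$. (If $X=0$, then $\psi$ is arbitrary.)

It remains to compare $\sigma$ with $\rho$. Put $\Lambda_s=U\diag(\kappa^{(s)})U^\dagger$. By~\eqref{eq:columns}, $\Lambda-\sum_s\Lambda_s$ is a sum of projectors, one for each column that was discarded or sacrificed. So
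\begin{equation}\label{eq:lost}
\Bigl\|\Lambda-\sum_s\Lambda_s\Bigr\|\le\theta+O(Lr)=O(n\eps_n).
\end{equation}
Next, $XX^\dagger=\sum_sX_sX_s^\dagger$ and $\|\Lambda_s\|\le2^s\theta$. Conditionally on $(\lambda,U)$, this gives
\begin{equation}\label{eq:noise}
\E\Bigl\|XX^\dagger-\eta\sum_s\Lambda_s\Bigr\|
\le\sum_s\E\Bigl(2\sqrt{2^s\theta}\,\|D_s\|+\|D_s\|^2\Bigr)
\le\sum_sO\Bigl(\sqrt{2^s\theta\ell_s}+\sqrt{2^s\theta L}+a_s\Bigr).
\end{equation}
The right side is $O(\sqrt{n\log n})=O(n\eps_n)$. For the first term this follows from Cauchy--Schwarz and~\eqref{eq:sizes}, and the second term is a geometric series.

Lastly, $\E N=\E\|X\|_F^2\le\E\sum_s\bigl(2|\kappa^{(s)}|+2a_s\|D_s\|^2\bigr)=O(n+r^2)=O(n)$. Since $\eta n\sigma=NXX^\dagger/\|X\|_F^2$,
\begin{equation}\label{eq:poisson}
\E\|\eta n\sigma-XX^\dagger\|\le\E\bigl|N-\|X\|_F^2\bigr|\le O(\sqrt n).
\end{equation}
Combining \eqref{eq:lost}--\eqref{eq:poisson} with Theorem~\ref{thm:hidden} yields $\E\|\eta n\sigma-\eta n\rho\|=O(n\eps_n)$.
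\end{proof}

\subsection{Heterodyne outcomes}

Let $\omega_{\kappa,U}$ be the state on $\Fock(\C^d)$ obtained by tensoring $\proj{\kappa,U}$ with the maximally mixed state on $V_\kappa(\C^a)$. This is the embedding used in~\cite{TWZ25,PSTW25}.

\begin{lemma}\label{lem:heterodyne}
Let $j\le a$.
\begin{enumerate}
\item[(a)] If $\kappa$ has height at most $j$, then the heterodyne outcome of $\omega_{\kappa,U}$ on $F_j$ has the form $B+D$, where $BB^\dagger=U\diag(\kappa)U^\dagger$ and $\E\|D\|^2=O(a)$.
\item[(b)] If $\xi$ is supported on $F_j$ and has width at most $M$, then its heterodyne outcome $X$ on $F_j$ satisfies $\E\|X\|^2=O(M+a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work in the basis $u_1,\dots,u_j$, so that the outcome $X$ is a $j\times a$ matrix. The component of $X^{\otimes|\kappa|}$ in $V_\kappa(F_j)\otimes V_\kappa(\C^a)$ has reduced state equal to a fixed multiple of $\pi_\kappa(XX^\dagger)$. Write $X=TW$, where $T$ is lower triangular with positive diagonal and $W$ has orthonormal rows. The density of $X$ in part~(a) is then proportional to
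\[
e^{-\|X\|_F^2}\braket{\kappa,I|\pi_\kappa(TT^\dagger)|\kappa,I}=e^{-\|X\|_F^2}\prod_iT_{ii}^{2\kappa_i}.
\]
When $\kappa$ is empty, Bartlett's decomposition~\cite{Goo63} says that the entries of $T$ are independent, those below the diagonal are standard complex Gaussians, and $T_{ii}^2\sim\mathrm{Gamma}(a-i+1)$. The extra factor only changes the Gamma parameters, to $g_i=\kappa_i+a-i+1$.

Let $B=\diag(\sqrt\kappa)W$, so that $\|X-B\|=\|T-\diag(\sqrt\kappa)\|$. The strictly lower triangular part of $T$ is a conditional expectation of a full $j\times j$ Gaussian matrix, so its mean squared norm is $O(j)$. On the diagonal, $|\sqrt{g_i}-\sqrt{\kappa_i}|\le\sqrt a$ and $\E(T_{ii}-\sqrt{g_i})^2\le\E(T_{ii}^2-g_i)^2/g_i=1$. Hence $\E\max_i(T_{ii}-\sqrt{\kappa_i})^2\le2a+2j$. This proves~(a).

For~(b), averaging a state over $\mathrm U(F_j)\times\mathrm U(a)$ does not change the law of $\|X\|$. The average of $\xi$ is a mixture of maximally mixed states on summands $V_\mu(F_j)\otimes V_\mu(\C^a)$ with $\mu_1\le M$. Each of these is the average of $\omega_{\mu,U}$, so~(a) applies.
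\end{proof}

\subsection{Thermal noise from Slater determinants}

\begin{lemma}\label{lem:thermal}
Let $\kappa$ have height $j'\le a$ and exactly $M=\lceil12a/\gamma\rceil$ columns, all of height at least $j$. There is a channel from $V_\kappa(\C^d)$ to $\Fock(\C^d)$ whose output on $\ket{\kappa,U}$, for every $U$, is within trace distance $e^{-a}$ of $\tau(F_j)\otimes\xi$. Here $\xi$ is some state of width at most $M$ supported on $F_{j'}\cap F_j^\perp$.
\end{lemma}
\begin{proof}
We first treat columns of equal height. Let $K$ be any Hilbert space, let $q\le\min(a,\dim K)$, and let $R$ be the rectangle with $q$ rows and $M$ columns. For a $q$-dimensional subspace $G\subseteq K$, let $[G]$ be the pure state on $V_R(K)$ consisting of $M$ copies of the Slater determinant of $G$. With $y=1/(1+\gamma)$, the numbers
\[
p_\mu=(1-y)^{aq}\,y^{|\mu|}\,s_\mu(1^q)\,s_\mu(1^a)
\]
form a probability distribution on diagrams. Define a completely positive, trace-nonincreasing map $\Phi_{K,q}$ from $V_R(K)$ to $\Fock(K)$ as follows. Draw $\mu$ from this distribution, and fail if $\mu_1>M$. Otherwise apply the first isometry in~\eqref{eq:rectangle}, discard $V_{\bar\mu}(K)$, and attach the maximally mixed state on $V_\mu(\C^a)$.

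Under that isometry, $[G]$ becomes a $\mathrm U(G)$-invariant state on $V_\mu(G)\otimes V_{\bar\mu}(G)$. By Schur's lemma its first marginal is $\pi_\mu(P_G)/s_\mu(1^q)$. Comparing with~(v),
\begin{equation}\label{eq:Phi}
\Phi_{K,q}([G])=\Pi_M\,\tau(G).
\end{equation}

Let $\beta$ be the failure probability when $q=a$. By the RSK correspondence, $\mu_1$ is distributed as the maximum weight of a monotone corner-to-corner path in an $a\times a$ array of independent entries, each with law $\Pr[w]=(1-y)y^w$ (see~\cite{Joh00}). There are at most $4^a$ paths, each has fewer than $2a$ entries, and $\E(1+\gamma/2)^w=2$. So
\[
\beta\le16^a(1+\gamma/2)^{-M}\le16^ae^{-\gamma M/3}\le e^{-a}.
\]

We now describe the channel for general $\kappa$. Take $K=\C^d\oplus\C^a$ and $q=a$. Attach a fixed unit vector of $V_{\bar\kappa}(\C^a)$ to the input, and use the second isometry in~\eqref{eq:rectangle} to regard the result as a state on $V_R(K)$. Apply $\Phi_{K,a}$, preparing the vacuum in case of failure. Finally, keep only the factor $\Fock(\C^d)$ of $\Fock(K)$.

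Let $\varphi$ be the state on $V_R(K)$ that arises from $\ket{\kappa,U}$, and let $K'=(F_{j'}\cap F_j^\perp)\oplus\C^a$. The state $\varphi$ lies in $V_R(F_j\oplus K')$. It has weight $M$ in each of $u_1,\dots,u_j$, because $\kappa_1=\cdots=\kappa_j=M$. In the decomposition~\eqref{eq:rectangle} of $V_R(F_j\oplus K')$, it therefore lies in the summand where $\mu$ has $j$ full rows. That summand is a copy of $V_{R'}(K')$, where $R'$ has $a-j$ rows and $M$ columns, and under this identification $[F_j\oplus G]$ corresponds to $[G]$. The states $[G]$ span all operators on $V_{R'}(K')$. Hence there are real numbers $c_i$, possibly negative, and $(a-j)$-dimensional subspaces $G_i\subseteq K'$ such that
\[
\varphi=\sum_ic_i[F_j\oplus G_i],\qquad\text{and}\qquad\varphi'=\sum_ic_i[G_i]\ \text{ is a state on }V_{R'}(K').
\]

Put $\xi_0=\Phi_{K',a-j}(\varphi')$. Since $\varphi'$ is a state, $\xi_0$ is positive semidefinite with trace at most~$1$. It is also $\mathrm U(a)$-invariant and has width at most $M$. Using \eqref{eq:Phi}, then \eqref{eq:width}, and then \eqref{eq:Phi} again,
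\[
\Phi_{K,a}(\varphi)=\Pi_M\Bigl(\tau(F_j)\otimes\sum_ic_i\,\tau(G_i)\Bigr)
=\Pi_M\Bigl(\tau(F_j)\otimes\sum_ic_i\,\Pi'_M\tau(G_i)\Bigr)
=\Pi_M\bigl(\tau(F_j)\otimes\xi_0\bigr).
\]
The projector $\Pi_M$ commutes with $\mathrm U(a)$-invariant operators, so $\Phi_{K,a}(\varphi)\le\tau(F_j)\otimes\xi_0/\tr\xi_0$. The state held by the channel before its last step also dominates $\Phi_{K,a}(\varphi)$, which has trace $1-\beta$. These two states are therefore within trace distance $\beta$. Tracing out the auxiliary summand $\C^a$ of $K$ turns $\xi_0/\tr\xi_0$ into the required $\xi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Divide the first $LM$ columns of $\nu$ into $L$ consecutive groups of $M$ columns. Number them $1,\dots,L$ from shortest to tallest, and call $\kappa$ group~$0$. Let $j_t$ be the height of group $t$. For $t\ge1$, every column of group $t$ has height at least $j_{t-1}$.

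The channel turns group $0$ into $\xi_0=\omega_{\kappa,U}$. It applies Lemma~\ref{lem:thermal} to each group $t\ge1$, with $j=j_{t-1}$. It then sends the $L+1$ resulting states through the beam splitter with weights $\eta_t=\eta\gamma^t$, whose sum is less than $1$.

At a cost of $Le^{-a}\le Le^{-L}$ in trace distance, we may assume that group $t\ge1$ yields exactly $\tau(F_{j_{t-1}})\otimes\xi_t$, where $\xi_t$ has width at most $M$ and is supported on $F_{j_t}$. Let $\omega$ be the output under this assumption. Since $\eta_t/\gamma=\eta_{t-1}$, properties (iii) and (v) give
\[
\chi_\omega(Z)=\prod_{t=0}^L\chi_{\xi_t}(\sqrt{\eta_t}Z)\cdot\prod_{t=1}^Le^{-\eta_{t-1}\|P_{j_{t-1}}Z\|_F^2}.
\]
Thus the thermal part of each group supplies the Gaussian factor that property~(ii) requires for the group before it. Only the factor for group $L$ is missing.

Let $\widetilde\omega$ be obtained from $\omega$ as in~(iv), with $F=F_{j_L}$ and $v=\eta_L$. Then
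\[
\chi_{\widetilde\omega}(Z)=\prod_{t=0}^L\Bigl(\chi_{\xi_t}(\sqrt{\eta_t}Z)\,e^{-\eta_t\|P_{j_t}Z\|_F^2}\Bigr).
\]
Let $X_0,\dots,X_L$ be independent, with $X_t$ the heterodyne outcome of $\xi_t$ on $F_{j_t}$. By (i) and (ii),
\[
\widetilde\omega=\E\proj X,\qquad X=\sum_{t=0}^L\sqrt{\eta_t}\,X_t .
\]
By Lemma~\ref{lem:heterodyne}, $X_0=B+D_0$ with $\E\|D_0\|^2=O(a)$, and $\E\|X_t\|^2=O(a)$ for $t\ge1$. As $\sum_t\sqrt{\eta_t}=O(1)$, the matrix $D=X-\sqrt\eta\,B$ satisfies $\E\|D\|^2=O(a)$.

It remains to compare $\omega$ with $\widetilde\omega$. The mean particle number $\bar N$ of $\omega$ is at most $|\kappa|+L(a^2/\gamma+aM)=O(|\nu|+La^2)$. Let $\Omega$ be a purification of $\omega$, and let $G$ be the Gaussian matrix from~(iv). The trace distance is at most
\[
\E\bigl\|(e^{b(G)^\dagger-b(G)}-I)\Omega\bigr\|\le\Bigl(\E\bigl\|(b(G)^\dagger-b(G))\Omega\bigr\|^2\Bigr)^{1/2}\le\sqrt{\eta_L(2\bar N+a^2)}.
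\]
In the last step, the cross terms vanish because the law of $G$ is invariant under phases. Since $\eta_L\le2^{-L}$, the lemma follows. \hfill$\square$

\section{Principal component analysis}

In this section we prove Theorem~\ref{thm:pca} and its corollaries. The label register has dimension only $O(\sqrt n)$, so we can afford to diagonalize it by tomography. We use the following inequality, which O'Donnell and Wright establish in the proof of their Theorem~1.5.

\begin{lemma}[{\cite[Section~6]{OW16}}]\label{lem:OW}
Let $\varrho$ be a state on $\C^r$ with eigenvalues $\beta_1\ge\cdots\ge\beta_r$. Keyl's measurement on $m\ge1$ copies of $\varrho$ returns a unitary $W$ such that, for every $k\le r$,
\[
\E\sum_{i=1}^k(W^\dagger\varrho W)_{ii}\ge\sum_{i=1}^k\beta_i-\frac{2\sqrt2\,k}{\sqrt m}-\frac{kr}{m}.
\]
\end{lemma}

What matters here is that the dimension enters as $kr/m$ and not as its square root.

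\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Apply Theorem~\ref{thm:rank} at rate $\sqrt\eta$, obtaining $N_0$ copies of some $\psi_0$. If $N_0=0$, output no copies. Otherwise keep $N=\lfloor\sqrt\eta N_0\rfloor$ of them, and perform Keyl's measurement on the label registers of the other $m=N_0-N\ge(1-\sqrt\eta)N_0$. Apply $W^\dagger$ to the label register of each copy that was kept. This outputs $N$ copies of $\psi=(I\otimes W^\dagger)\psi_0$.

The matrix $\sigma$ defined by $(N,\psi)$ at rate $\eta$ differs from the one defined by $(N_0,\psi_0)$ at rate $\sqrt\eta$ only through rounding, by at most $1/(\eta n)$ in trace norm. So the conclusions of Theorem~\ref{thm:rank} continue to hold. Now write
\begin{equation}\label{eq:split}
\|\sigma_k-\rho\|_1=1-\tr\sigma_k+2\tr(\sigma_k-\rho)_+ .
\end{equation}
The matrix $\sigma_k-\rho$ has at most $k$ positive eigenvalues, and $\sigma_k-\rho\le\sigma-\rho$. The last term of~\eqref{eq:split} is therefore at most $2k\|\sigma-\rho\|$.

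The two reduced states of $\psi_0$ have the same nonzero eigenvalues. By Weyl's inequality, the $k$ largest eigenvalues of $\sigma$ sum to at least $\alpha_{\le k}-k\|\sigma-\rho\|$. Applying Lemma~\ref{lem:OW} with $\min(k,r)$ in place of $k$, and multiplying by $N/(\eta n)$, we get
\[
\E[\tr\sigma_k\mid N_0,\psi_0]\ge\alpha_{\le k}-k\|\sigma-\rho\|-O\Bigl(\frac{k(\sqrt{N_0}+r)}{n}\Bigr).
\]
Substituting into~\eqref{eq:split}, and using $\E N_0=O(n)$ and $r=O(\sqrt n)$,
\[
\E\|\sigma_k-\rho\|_1\le\alpha_{>k}+3k\E\|\sigma-\rho\|+O(k/\sqrt n)\le\alpha_{>k}+O(k\eps_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:copies} and~\ref{cor:top}]
On each copy, measure only whether the label is at most $k$, and keep the copy if it is. The copies that remain are identical purifications of $\sigma_k/\tr\sigma_k$. Given $(N,\psi)$, their number is binomial with mean $\eta n\tr\sigma_k$.

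The excess $\|\sigma_k-\rho\|_1-\alpha_{>k}$ is nonnegative. For $n$ as in Corollary~\ref{cor:copies}, Markov's inequality shows that it is at most $\eps$ with probability $.999$. In that case $\tr\sigma_k\ge1-\|\sigma_k-\rho\|_1\ge\alpha_{\le k}/2$. The binomial mean is then a large multiple of $m$, and Chebyshev's inequality finishes the proof.

For Corollary~\ref{cor:top}, take $k=1$, write $\sigma_1=p\proj\phi$, and let $q=\braket{\phi|\rho|\phi}\le\alpha_1$. Deleting the off-diagonal blocks with respect to $\phi$ cannot increase the trace norm, so $\|\sigma_1-\rho\|_1\ge(1-q)+|p-q|$. Hence $\E[(\alpha_1-q)+|p-q|]=O(\eps_n)$. Finally, $\E|N_1-\eta np|\le\sqrt{\E N}=O(\sqrt n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first explain why the rate cannot exceed one. Suppose that Theorem~\ref{thm:pca} held for some $\eta>1$, and fix $1<\eta'<\eta$. By Corollary~\ref{cor:top}, we could turn $n$ copies of any pure state into $m=\lfloor\eta'n\rfloor$ registers, each with fidelity $1-o(1)$ as $n\to\infty$, uniformly in $d$. Keyl and Werner~\cite{KW99} showed that the best possible single-register fidelity is $\frac nm+\frac{(m-n)(n+1)}{m(n+d)}$. This tends to $n/m$ as $d\to\infty$, a contradiction.

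\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the metric entropy of the Grassmannian~\cite{Sza82}, there are a constant $c_0>0$ and a family of $16^{k^2}$ rank-$k$ projectors on $\C^{2k}$ whose pairwise trace-norm distances are at least $c_0k$. Let $P$ be a uniformly random member of the family, let $\delta=k/\sqrt n\le C^{-1/2}$, and let
\[
\rho=\frac{(1-\delta)I+2\delta P}{2k}.
\]
Suppose that the expected excess error is less than $c\delta$ for every $P$. Then with probability at least $.9$, the excess is at most $10c\delta$. Let $Q$ be a rank-$k$ projector whose range contains that of $\sigma_k$. Deleting the off-diagonal blocks with respect to $Q$ gives
\[
\|\sigma_k-\rho\|_1\ge\tr(\rho(I-Q))+\|\sigma_k-Q\rho Q\|_1=\alpha_{>k}+\frac{\delta}{2k}\|P-Q\|_F^2+\|\sigma_k-Q\rho Q\|_1 .
\]
So on this event, $\|P-Q\|_1\le\sqrt{2k}\,\|P-Q\|_F\le\sqrt{40c}\,k$ and $\|\sigma_k-Q\rho Q\|_1\le10c\delta$. We also have $\|Q\rho Q-Q/(2k)\|_1\le\delta/2$. Altogether,
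\[
\|\sigma_k-P/(2k)\|_1\le O(\sqrt c+\delta).
\]

Choose $c$ small and $C$ large. Then $\tr\sigma_k\ge\frac14$, and $\sigma_k/\tr\sigma_k$ is within $c_0/5$ of $P/k$ in trace norm. Keeping the copies with label at most $k$ yields at least $n/16\ge Ck^2/16$ copies of $\sigma_k/\tr\sigma_k$, with probability $.99$. From these, tomography~\cite[Corollary~1.4]{OW16} estimates that state to within $c_0/5$ with probability $.99$. Allowing for the error $n^{-10}$, we have identified $P$ from $\rho^{\otimes n}$ with probability at least $\frac34$.

By Fano's inequality, this requires at least $\frac34k^2\ln16-\ln2>k^2$ nats of information. But Holevo's bound allows at most $n(\ln(2k)-S(\rho))\le n\delta^2=k^2$, where $S$ is the von Neumann entropy. This contradiction proves the theorem.
\end{proof}

\begin{thebibliography}{YMWL26}
\bibitem[BST26]{BST26} A.~Bakshi, A.~V. Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.
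\bibitem[CEM99]{CEM99} J.~I. Cirac, A.~K. Ekert, and C.~Macchiavello. Optimal purification of single qubits. \emph{Phys. Rev. Lett.} 82, 1999.
\bibitem[CG69]{CG69} K.~E. Cahill and R.~J. Glauber. Density operators and quasiprobability distributions. \emph{Phys. Rev.} 177, 1969.
\bibitem[CG17]{CG17} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
\bibitem[CKMR07]{CKMR07} M.~Christandl, R.~K\"onig, G.~Mitchison, and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.} 273, 2007.
\bibitem[Ful97]{Ful97} W.~Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.
\bibitem[Goo63]{Goo63} N.~R. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem[GPS24]{GPS24} D.~Grier, H.~Pashayan, and L.~Schaeffer. Principal eigenstate classical shadows. In \emph{COLT}, 2024.
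\bibitem[GW09]{GW09} R.~Goodman and N.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem[Hay98]{Hay98} M.~Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31, 1998.
\bibitem[HKP20]{HKP20} H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem[Joh00]{Joh00} K.~Johansson. Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209, 2000.
\bibitem[Key06]{Key06} M.~Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.} 18, 2006.
\bibitem[KW99]{KW99} M.~Keyl and R.~F. Werner. Optimal cloning of pure states, testing single clones. \emph{J. Math. Phys.} 40, 1999.
\bibitem[Lee91]{Lee91} C.~T. Lee. Measure of the nonclassicality of nonclassical states. \emph{Phys. Rev. A} 44, 1991.
\bibitem[LFI+24]{Li24} Z.~Li, H.~Fu, T.~Isogawa, et~al. Optimal quantum purity amplification. Preprint, 2024.
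\bibitem[LMR14]{LMR14} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics} 10, 2014.
\bibitem[LT26]{LT26} A.~Lowe and X.~Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.
\bibitem[LTHC26]{LTHC26} Z.~Li, E.~Theil, A.~W. Harrow, and I.~Chuang. An exponential sample-complexity advantage for coherent quantum inference. arXiv:2605.21457, 2026.
\bibitem[OW16]{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.
\bibitem[OW17]{OW17} R.~O'Donnell and J.~Wright. Efficient quantum tomography II. In \emph{STOC}, 2017.
\bibitem[PSTW25]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem[PSTW26]{PSTW26} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.
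\bibitem[SSW25]{SSW25} T.~Scharnhorst, J.~Spilecki, and J.~Wright. Optimal lower bounds for quantum state tomography. Preprint, 2025.
\bibitem[Sza82]{Sza82} S.~Szarek. Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of Research Workshop on Banach Space Theory}, 1982.
\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem[YMWL26]{YMWL26} Y.~Yuan, M.~Minervini, M.~M. Wilde, and N.~Liu. Quantum principal component analysis without eigenvector recovery. arXiv:2605.27942, 2026.
\end{thebibliography}

\end{document}
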